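\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cJ}{\mathcal J}
\newcommand{\es}{\mathsf e}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}

\title{Sharp Risk Geometry Down to the Effective Dimension\\
for Volume-Sampled Ridge Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A ridge fit on $s$ volume-sampled rows can be made unbiased for a prescribed
full-data ridge fit whenever $s$ exceeds the effective dimension $\delta$.
For balanced replica designs in dimension $d$, Rhee determined the sharp
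normalized covariance risk and all maximizing responses when $s\ge d$.
That proof is computer-assisted.

We prove the classification whenever $s\ge\min\{d,\delta+2\}$.
This leaves out at most two feasible budgets, and neither term in the minimum
can be lowered. The proof uses no machine computation. It also gives a
closed-form sector margin that is asymptotically exact at fixed budget and
effective dimension.

We then remove the balance assumption. For arbitrary replica counts and
diagonal targets, the classification holds for diagonal queries at every
feasible budget. If no group dominates, it holds for all positive
semidefinite queries once $s\ge d+O(\sqrt m)$, where $m$ is the row count.
The square-root order is necessary. Finally, we prove an isotropic sector
inequality for every unit-norm tight frame at every feasible budget.
It gives the sharp isotropic risk and all maximizers for doubly transitive
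real equiangular tight frames at all these budgets, and for every real
equiangular tight frame up to four deletions.
\end{abstract}

\section{Introduction}
Regularization lets a small sample reproduce a full ridge fit in expectation.
The required number of rows is set by the effective dimension $\delta$, which
can be far below the number $d$ of features. Which responses are worst for
such a small sample? And does the answer need a perfectly balanced design?

We work in the setting of \citet{rhee2026}. A subset of $s$ rows is drawn
under a regularized determinant law. One penalty is used for both sampling
and fitting, and it is calibrated to make the fit unbiased. Risk is a query
trace of the coefficient covariance, divided by the full-data penalized loss.

The main theorem of \citet[Theorem~4.1]{rhee2026} treats designs with $n$
signed copies of each coordinate vector. For $d\le s<nd$, it shows that the
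risk coefficient $\alpha$ of within-group contrasts exceeds the coefficient
$\beta$ of group means. This identifies the worst responses for every query.
An example there, with $(n,d,s)=(2,3,2)$, shows that the order can reverse
below $d$. The range $\delta<s<d$ is otherwise left open.

We show that a reversal requires $s<\delta+2$. For example, with target
penalty $9nI$ the sufficient budget falls from $d$ to $d/10+2$ when $d\ge3$.
The constant two is optimal for every $n$. Our method also applies to unequal
groups and to tight frames. Table~\ref{tab:scope} compares the ranges.

\begin{table}[ht]
\centering\small
\caption{Budgets $s<m$ with a known sharp risk and maximizing space.
ETF means real equiangular tight frame. The ETF results of
\citet{rhee2026} have mild dimension restrictions, and also cover flat
queries up to two deletions.}
\label{tab:scope}
\begin{tabular}{@{}llll@{}}
\toprule
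Design & Query & \citet{rhee2026} & This paper\\
\midrule
Balanced replicas & Any & $s\ge d$ & $s\ge\min\{d,\delta+2\}$\\
Unequal replicas & Diagonal & $s=m-1$ & $s>\delta$\\
\quad with no dominant group & Any & $s=m-1$ & $s\ge d+16+\sqrt{8m}$\\
Doubly transitive ETF & Isotropic & $s\ge m-3$ & $s>\delta$\\
Any ETF & Isotropic & $s\ge m-3$ & $s\ge m-4$, $s>\delta$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Mathematical contributions.}
Three estimates drive the results. The first writes the margin of one group
as a positive term plus a Jensen defect. The second bounds the correlation
between two balanced groups. Together they give Theorem~\ref{thm:main}.
They also replace the certificate of 46,489 coefficients used for $s\ge d$.
This answers, for the balanced theorem, Rhee's question whether a structural
proof exists. The third estimate is a diagonal covariance bound that needs
no symmetry between groups.

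\paragraph{Foundations and related work.}
The calibration theorem, the risk criterion and the split into contrasts and
means are due to \citet{rhee2026}. So is the idea of reducing the sign to a
reciprocal moment. The marked-slot experiment of Section~\ref{sec:marks}
appears in that paper's sensitivity analysis. Here we couple it to the group
counts. Our frame argument starts from the trace formulas used there for
three deletions.

Repeated-coordinate designs go back at least to \citet{derezinski2018}.
For unpenalized least squares, \citet{rheebyunseo2026} prove a covariance
envelope at all sizes $s\ge d$ and classify its attainment. Without a
penalty, fitted responses have no variance, so the comparison studied here
does not arise. The representation of counts as Bernoulli sums is classical
\citep{kou1996,pitman1997}. Our diagonal covariance bound uses the discrete
Bochner method of \citet{boudou2006}. \citet{chen2026} give a related
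formula for birth--death generators. For frame erasures see
\citet{bodmann2005}, and for doubly transitive frames see
\citet{iverson2019}.

\paragraph{Reading order.}
Section~\ref{sec:setup} reduces the classification to the positivity of one
matrix. Section~\ref{sec:marks} shows that its diagonal is always positive.
Section~\ref{sec:balanced} proves the main theorem and its sharpness.
Sections~\ref{sec:unequal} and~\ref{sec:frames} treat unequal groups and
tight frames.

\section{Calibrated risk and the sector matrix}\label{sec:setup}
\subsection{Target, sampling law and risk}
Let $X\in\mathbb R^{m\times d}$ have full column rank. Put $G=X^\top X$ and
fix a target penalty $A_0\succ0$. For a fixed response $y$, define
\[
 w_0=(G+A_0)^{-1}X^\top y,\qquad
 J_0(y)=\min_w\{\|y-Xw\|^2+w^\top A_0w\}.
\]
The effective dimension is $\delta=\tr\{G(G+A_0)^{-1}\}<d$.
Given $R\succ0$, draw a set $S$ of $s$ rows with probability proportional to
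$\det(G_S+R)$, where $G_S=X_S^\top X_S$. The selected fit is
$w_S=(G_S+R)^{-1}X_S^\top y_S$. We quote one result.

\begin{theorem}[{\citealp[Theorem~2.1]{rhee2026}}]\label{thm:calibration}
Let $1\le s\le m$. A matrix $R\succ0$ with $\E w_S=w_0$ for all $y$ exists
exactly when $s>\delta$. It is then unique, and it is a function of
$(G,A_0,m,s)$.
\end{theorem}

We always use this calibrated $R$. A budget is called \emph{feasible} if
$\delta<s<m$; the deterministic case $s=m$ is excluded. If an orthogonal
matrix $O$ commutes with $G$ and $A_0$, then $O^\top RO$ is calibrated for
$XO$. Uniqueness gives $O^\top RO=R$.

A \emph{query} is a nonzero matrix $W\succeq0$. With $\Sigma(y)=\Cov(w_S)$,
its sharp risk is
\[
 h_s(X,W)=\sup_{y\ne0}\frac{\tr(W\Sigma(y))}{J_0(y)}.
\]

\subsection{Replica designs}
A \emph{replica design} has $d\ge2$ groups. Group $j$ consists of $n_j\ge2$
rows $\varepsilon_ie_j$ with $\varepsilon_i=\pm1$. Its target is
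$A_0=\diag(\lambda_j)$. Coordinate reflections show that $R=\diag(r_j)$.
The design is \emph{balanced} if $n_j=n$ and $\lambda_j=\lambda$ for all $j$.
Then the $r_j$ are equal as well. Put
\[
\begin{gathered}
 \rho_j=\frac{n_j}{n_j+\lambda_j},\qquad b_j=n_j(1-\rho_j),\qquad
 f_j(k)=\frac k{r_j+k},\\
 M=m-d,\qquad \kappa_j=1-\frac{n_j-2}{M-1}\in(0,1].
\end{gathered}
\]
The numbers $K_j$ of selected rows in the groups have the law
\begin{equation}\label{eq:counts}
 \PP(K=k)\propto\prod_j\binom{n_j}{k_j}(r_j+k_j),\qquad \sum_jk_j=s.
\end{equation}
Calibration says that $\E f_j(K_j)=\rho_j$. Define
\[
 \alpha_j=\E\frac{K_j(n_j-K_j)}{n_j(n_j-1)(r_j+K_j)^2},\qquad
 \Gamma_{ij}=\Cov(f_i(K_i),f_j(K_j)).
\]
The \emph{sector matrix} is $\Delta=\diag(\alpha_jb_j)-\Gamma$.

In group $j$ write $\varepsilon_iy_i=q_j+z_i$, where the contrasts $z_i$ sum
to zero. Let $E_j$ be their sum of squares. For a query $W$, put
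$h_*=\max_j\alpha_jW_{jj}$. We say that the \emph{contrast classification}
holds for $W$ if $h_s(X,W)=h_*$ and the maximizers are precisely the nonzero
elements of
\[
 \mathcal E=\{y:\ q=0,\ \text{and }E_j=0\text{ whenever }\alpha_jW_{jj}<h_*\}.
\]

\begin{proposition}[Reduction to the sector matrix]\label{prop:reduction}
If $\Delta\succ0$, the contrast classification holds for every query.
If all $\Delta_{jj}>0$, it holds for every diagonal query.
\end{proposition}
\begin{proof}
Given $K$, the groups are sampled uniformly and independently. The selected
contrast sum in group $j$ then has mean zero and variance
$K_j(n_j-K_j)E_j/[n_j(n_j-1)]$. Hence
\[
 \Sigma(y)=\diag(\alpha_jE_j)+\diag(q)\,\Gamma\diag(q),\qquad
 J_0=\sum_j(E_j+b_jq_j^2).
\]
With $\circ$ denoting the entrywise product, this gives
\begin{equation}\label{eq:deficit}
 h_*J_0-\tr(W\Sigma)
 =\sum_j(h_*-\alpha_jW_{jj})(E_j+b_jq_j^2)+q^\top(\Delta\circ W)q.
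\end{equation}
Under either hypothesis, $\Delta\circ W\succeq\epsilon\diag(W_{jj})$ for some
$\epsilon>0$. In the first case this is the Schur product theorem. Also
$\alpha_jb_j\ge\Delta_{jj}>0$, so $h_*>0$. Thus $W_{jj}>0$ in every group
attaining $h_*$. The deficit is therefore nonnegative, and it vanishes
exactly on the nonzero space $\mathcal E$.
\end{proof}

\section{Marked slots and the margin of one group}\label{sec:marks}
\subsection{Bernoulli sums}
A \emph{weighted $k$-subset} of a finite set with positive weights is drawn
with probability proportional to the product of its weights. We write
$\es_k$ for an elementary symmetric polynomial, with value zero when $k$ is
out of range.

\begin{lemma}[Representation and reciprocal bound]\label{lem:bernoulli}
Let $U$ count the elements of a weighted $k$-subset that lie in a fixed
block. Then $U$ has the law of a sum of $k$ independent, possibly constant,
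Bernoulli variables. For $c>0$ and $a=c+\E U$,
\begin{equation}\label{eq:reciprocal}
 \E\frac1{c+U}\ge\frac1a+\frac{\Var U}{a^2(a+1)}.
\end{equation}
\end{lemma}
\begin{proof}
Suppose complex numbers $w_i$ lie in an open half-plane whose boundary
contains zero. The Gauss--Lucas theorem, applied to the derivatives of
$\prod_i(x+w_i)$ at $x=0$, gives $\es_k(w)\ne0$. If $z\notin(-\infty,0]$,
then $z$ and $1$ lie in such a half-plane, so $\E z^U\ne0$. This polynomial
has degree at most $k$. It is therefore a product of $k$ factors
$1-t_i+t_iz$ with $0\le t_i\le1$.

Put $V=U-\E U$. Then $\E V^3=\sum_it_i(1-t_i)(1-2t_i)\le\E V^2$.
Cauchy--Schwarz gives
\[
 (\E V^2)^2\le\E\frac{V^2}{a+V}\cdot\E[V^2(a+V)]
 \le(a+1)\,\E V^2\cdot\E\frac{V^2}{a+V}.
\]
Now average $1/(a+V)=1/a-V/a^2+V^2/[a^2(a+V)]$.
\end{proof}

\subsection{The marked representation}
Give group $j$ one \emph{heavy} slot of weight $1+n_j/r_j$ and $n_j-1$
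\emph{light} slots of weight one. There are $M$ light slots in total.
Choose a weighted $s$-subset of the slots. Mark each chosen heavy slot
independently, with probability $\theta_j=n_j/(n_j+r_j)$. Let $\cJ$ be the
set of marked groups and $N=|\cJ|$.

A chosen heavy slot thus has weight $n_j/r_j$ if marked, and weight one if
not. A group with $k$ chosen slots has unmarked weight $\binom{n_j}k$ and
marked weight $\binom{n_j}kk/r_j$. So the slot counts have the law
\eqref{eq:counts}, and we identify them with $K$. Given $K$, the marks are
independent with probabilities $f_j(K_j)$. Consequently
\begin{equation}\label{eq:gamma-marks}
 \PP(j\in\cJ)=\rho_j,\qquad
 \Gamma=\Cov(\mathbf 1_{\cJ})-\diag\bigl(\E[f_j(K_j)(1-f_j(K_j))]\bigr).
\end{equation}
Given $\cJ$, the other $s-N$ chosen slots are uniform among the remaining
$m-N$. Each of those slots is chosen with probability $P_N$, where
\begin{equation}\label{eq:mark-law}
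 P_k=\frac{s-k}{m-k},\qquad
 \PP(\cJ=J)\propto\binom{m-|J|}{s-|J|}\prod_{j\in J}\frac{n_j}{r_j}.
\end{equation}
The sequence $P_k$ is strictly decreasing.

Fix a group $j$ and drop its index from $n,r,\lambda,\rho,b,\kappa,\alpha,K$.
The subscripts $1$ and $0$ on $\E$ and $\PP$ denote conditioning on $j\in\cJ$
and on $j\notin\cJ$. Define
\[
\begin{gathered}
 p_1=\E_1P_N,\qquad p_0=\E_0P_N,\qquad p=\rho p_1+(1-\rho)p_0,\\
 a=\E_1(r+K)=r+1+(n-1)p_1,\qquad \xi=\E_1\frac1{r+K}.
\end{gathered}
\]
Thus $p$ is the inclusion probability of a light slot. Since
$\rho\,\E_1\phi(K)=\E[f_j(K)\phi(K)]$ for every function $\phi$,
\begin{equation}\label{eq:tilted}
 \rho a=\E K,\qquad n\alpha=\rho\,\frac{(n+r)\xi-1}{n-1},\qquad
 \Gamma_{jj}=\rho(1-\rho)-\rho r\xi.
\end{equation}
Given a marked set containing $j$, the variable $K-1$ is hypergeometric with
mean $(n-1)P_N$. Because $m-N\ge M$,
\begin{equation}\label{eq:variance}
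\begin{aligned}
 \Var(K\mid\cJ)&\ge\kappa(n-1)P_N(1-P_N),\\
 \Var(K\mid j\in\cJ)&\ge\kappa(n-1)p_1(1-p_1).
\end{aligned}
\end{equation}
The second line follows from the first by total variance, since
$\kappa\le n-1$.

\begin{lemma}[Effect of one mark]\label{lem:mark}
For every function $\phi$,
\begin{equation}\label{eq:shift}
 \rho r\,\E_1\phi(N)=b\,\E_0[P_N\,\phi(N+1)].
\end{equation}
In particular $\rho r=bp_0$ and $r=\lambda p_0$. The laws of $N$ under
$\PP_0$ and $\PP_1$ admit a coupling with $N_0\in\{N_1-1,N_1\}$.
Moreover $p_0>p>p_1$.
\end{lemma}
\begin{proof}
Adding $j$ to $J$ multiplies its mass in \eqref{eq:mark-law} by $nP_{|J|}/r$.
This proves \eqref{eq:shift}. So $N_1-1$ has the decreasing density $P_k/p_0$
relative to $N_0$, and is stochastically smaller. Next evaluate $\es_k$ at
$(n_i/r_i)_{i\ne j}$. The likelihood ratio of $N_1$ to $N_0$ is proportional
to $\es_{k-1}/\es_k\in[0,\infty]$. It increases by Newton's inequalities, so
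$N_0$ is stochastically smaller than $N_1$. The quantile coupling realizes
both orders. Finally, $N_0$ can vanish and $N_1$ cannot. Hence $p_0>p_1$.
\end{proof}

\subsection{Diagonal queries at every feasible budget}
\begin{theorem}[One-group margin]\label{thm:diagonal}
For every replica design, feasible budget and group $j$,
\begin{equation}\label{eq:one-group}
 \frac{\Delta_{jj}}\rho=\frac{n(p-p_1)}a
 +\frac{b\{r+1+(n-1)p_0\}}{n-1}\Bigl(\xi-\frac1a\Bigr).
\end{equation}
Consequently
\begin{equation}\label{eq:one-group-bound}
 \frac{\Delta_{jj}}\rho\ge\frac{n(p-p_1)}a+\frac{\kappa bp_1(1-p_1)}{a(a+1)}>0,
\end{equation}
and the contrast classification holds for every diagonal query.
\end{theorem}
\begin{proof}
By \eqref{eq:tilted},
\[
 \frac{\Delta_{jj}}\rho=(1-\rho)\frac{(n+r)\xi-1}{n-1}+r\xi-(1-\rho).
\]
This is affine in $\xi$. Since $n+r-a=(n-1)(1-p_1)$, its value at $\xi=1/a$ is
\[
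 \frac{\rho r-bp_1}a=\frac{b(p_0-p_1)}a=\frac{n(p-p_1)}a.
\]
Its slope, multiplied by $n-1$, is $b(r+1)+(n-1)\rho r$. Substituting
$\rho r=bp_0$ proves \eqref{eq:one-group}. The expression in braces there
exceeds $a$. Under $\PP_1$, the chosen slots other than heavy slot $j$ form
a weighted $(s-1)$-subset. So \eqref{eq:reciprocal} applies to $K-1$, and
\eqref{eq:variance} gives \eqref{eq:one-group-bound}.
Proposition~\ref{prop:reduction} gives the last claim.
\end{proof}

\section{Balanced geometry down to the effective dimension}\label{sec:balanced}
\subsection{The sector inequality}
Let the design be balanced. Then $m=nd$ and $\E K_j=s/d$, so
\[
 \rho=\frac\delta d,\qquad a=\frac s\delta,\qquad
 \kappa=\frac{d-1}d\cdot\frac M{M-1}.
\]
As in \citet{rhee2026}, define $\beta$ and $\tau$ by
$b\beta=\Gamma_{11}-\Gamma_{12}$ and $b\tau=-\Gamma_{12}$. Then
\begin{equation}\label{eq:balanced-delta}
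 \Delta=b\{(\alpha-\beta)I+\tau\mathbf 1\mathbf 1^\top\}.
\end{equation}

\begin{theorem}[Sharp risk from two rows above the effective dimension]
\label{thm:main}
Consider a balanced design with $n,d\ge2$ and a feasible budget $s$.
\begin{enumerate}
\item[(i)] If $s\ge\min\{d,\delta+2\}$, then $\alpha>\beta$. Every query has
\[
 h_s(X,W)=\alpha\max_jW_{jj}.
\]
The maximizers are exactly the nonzero responses with $q=0$ that are
supported on the groups with largest $W_{jj}$.
\item[(ii)] If $s\ge\delta+2$, then
\begin{equation}\label{eq:margin}
 \alpha-\beta>\frac{d-1}d\cdot\frac{m-s}{m-\delta}\cdot
 \frac{\delta^3(s-\delta-2)}{nd^2s(s+\delta)}.
\end{equation}
\item[(iii)] At every feasible budget, $\tau>0$ and
$\beta<\frac d{d-1}\alpha$. Every query has
\[
 \alpha\max_jW_{jj}\le h_s(X,W)<\frac d{d-1}\,\alpha\max_jW_{jj}.
\]
\end{enumerate}
\end{theorem}

We must compare the margin \eqref{eq:one-group-bound} with the correlation
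between two groups. Let $\pi=\rho/\theta$ be the probability that a heavy
slot is chosen. Let $\pi'$ be this probability given that another specified
heavy slot is chosen. Put
\[
 \rho'=\theta\pi',\qquad \eta_H=1-\frac{\pi'}\pi,\qquad \eta_L=1-\frac{p_1}p.
\]
These are the relative drops in heavy and light inclusion probabilities
caused by choosing one heavy slot. Marking that slot has no further effect on
the others. By \eqref{eq:gamma-marks},
\begin{equation}\label{eq:gap-identity}
 b\tau=\rho^2\eta_H,\qquad b(\alpha-\beta)=\Delta_{11}-\rho^2\eta_H.
\end{equation}
Let $Q_{00},Q_{10}=Q_{01},Q_{11}$ be the joint probabilities for the
inclusion indicators of two heavy slots. Evaluate $\es_k$ at the other $m-2$
weights, and put $\ell=1+n/r$. Then
\begin{equation}\label{eq:pair-table}
 Q_{00}:Q_{10}:Q_{11}=\es_s:\ell\es_{s-1}:\ell^2\es_{s-2},\qquad
 \pi^2\eta_H=Q_{10}^2-Q_{00}Q_{11}.
\end{equation}
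Newton's inequalities give $\es_{s-1}^2>\es_s\es_{s-2}$ for $1\le s<m$.
Hence $\eta_H>0$.

\begin{lemma}[Relative drops]\label{lem:drops}
We have $\pi-p=\rho(1-p_1)$. If $s\ge2$, then
\[
 \eta_L\le\frac1s,\qquad \eta_H\le(1-\rho')\eta_L.
\]
\end{lemma}
\begin{proof}
Fix one heavy and one light slot. Exchanging them shows that the light slot
alone is chosen with $1/\ell=1-\theta$ times the probability that the heavy
slot alone is chosen. The latter probability is $\pi(1-p_1)$. Thus
$\pi-p=\theta\pi(1-p_1)$.

Let $s\ge2$, and let $p_2$ be the light inclusion probability given two
specified chosen heavy slots. The same exchange, conditional on one chosen
heavy slot, gives $\pi'-p_1=\theta\pi'(1-p_2)$. Subtracting,
\begin{equation}\label{eq:exchange}
 \frac p\pi-\frac{p_1}{\pi'}=\theta(p_1-p_2).
\end{equation}
Let $B$ be the number of chosen heavy slots. Represent it as a sum of $s$
independent Bernoulli variables with means $t_i$, and put
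$\sigma_k=\sum_it_i^k$. Its first three factorial moments are
\[
 F_1=\sigma_1,\qquad F_2=\sigma_1^2-\sigma_2,\qquad
 F_3=\sigma_1^3-3\sigma_1\sigma_2+2\sigma_3.
\]
Exchangeability of the heavy slots gives
\[
 Mp=s-F_1,\qquad Mp_1=s-1-\frac{F_2}{F_1},\qquad Mp_2=s-2-\frac{F_3}{F_2}.
\]
Cauchy--Schwarz gives $\sigma_1^2\le s\sigma_2$ and
$\sigma_2^2\le\sigma_1\sigma_3$. Therefore
\begin{align*}
 M(p-p_1)&=1-\frac{\sigma_2}{\sigma_1}\le1-\frac{\sigma_1}s=\frac{Mp}s,\\
 M(p_1-p_2)-M(p-p_1)&=\frac{2(\sigma_1\sigma_3-\sigma_2^2)}{F_1F_2}\ge0.
\end{align*}
The first line says $\eta_L\le1/s$. By the second, the right side of
\eqref{eq:exchange} is at least $\theta p\eta_L$. Multiplying by $\pi'/p$
gives $\eta_L-\eta_H\ge\rho'\eta_L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have shown $\tau>0$. From $\mathbf 1^\top\Gamma\mathbf 1\ge0$ we get
$-\Gamma_{12}\le\Gamma_{11}/(d-1)$. Theorem~\ref{thm:diagonal} gives
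$\Gamma_{11}<b\alpha$, so $\beta<\frac d{d-1}\alpha$. Contrasts attain
$\alpha\max_jW_{jj}$. The normalized risk on means is the quadratic form of
$\beta\diag(W_{jj})-\tau W$, which is at most $\beta\max_jW_{jj}$. This
proves (iii). By \eqref{eq:balanced-delta} and
Proposition~\ref{prop:reduction}, part (i) now needs only $\alpha>\beta$.
Both (i) and (ii) have $s\ge2$, so $0<p_1<1$.

\par\medskip\noindent\textbf{A common lower bound.}
Equations \eqref{eq:one-group-bound} and \eqref{eq:gap-identity} give
\[
 \frac{b(\alpha-\beta)}\rho\ge
 \frac{np\,\eta_L}a-\rho\eta_H+\frac{\kappa(1-\rho)np_1(1-p_1)}{a(a+1)}.
\]
We have $\rho a=\E K=\pi+(n-1)p$. By Lemma~\ref{lem:drops},
\begin{equation}\label{eq:np}
 np=\rho(a-1+p_1).
\end{equation}
Put $D=\max\{0,1-a\rho'\}$. The first two terms of the lower bound equal
\[
 \rho(\eta_L-\eta_H)-\frac{\rho\eta_L(1-p_1)}a
 \ge\frac{\rho\eta_L(1-p_1)}a(a\rho'-1)
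 \ge-\frac{\rho(1-p_1)}{as}D.
\]
For the third term use $np_1=np(1-\eta_L)>\rho(a-1)(s-1)/s$. Since
$a=s/\delta$, we obtain
\begin{equation}\label{eq:master}
 b(\alpha-\beta)>\frac{\rho^2(1-p_1)}{as}
 \left\{\kappa(1-\rho)\frac{(s-1)(s-\delta)}{s+\delta}-D\right\}.
\end{equation}
Lemma~\ref{lem:drops} also gives
\begin{equation}\label{eq:arho}
 a\rho'=\frac sd(1-\eta_H)\ge\frac{s-1}d.
\end{equation}

\par\medskip\noindent\textbf{Budgets $s\ge\delta+2$.}
Here \eqref{eq:arho} gives
\[
 1-a\rho'\le1-\rho-\frac1d\le\Bigl(1-\frac1d\Bigr)(1-\rho)\le\kappa(1-\rho).
\]
Also $(s-1)(s-\delta)-(s+\delta)=s(s-\delta-2)$. Hence \eqref{eq:master} yields
\[
 \alpha-\beta>\frac{\kappa\rho^2(1-p_1)(s-\delta-2)}{na(s+\delta)}\ge0.
\]
Multiplying \eqref{eq:np} by $d$ gives
$s=mp+\delta(1-p_1)\ge mp_1+\delta(1-p_1)$. Thus $1-p_1\ge(m-s)/(m-\delta)$.
This proves \eqref{eq:margin}.

\par\medskip\noindent\textbf{Budgets $s\ge d+1$.}
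Here $D=0$ by \eqref{eq:arho}, and \eqref{eq:master} gives $\alpha>\beta$.

\par\medskip\noindent\textbf{The budget $s=d\ge3$.}
Now $D=\eta_H$. Put $z=1/M$. Then $\kappa(d-1)\ge4/[3(1-z)]$. By
\eqref{eq:master}, it suffices to prove
\begin{equation}\label{eq:square-goal}
 (1+\rho)\eta_H\le\frac{4(1-\rho)^2}{3(1-z)}.
\end{equation}
In \eqref{eq:pair-table},
$\es_k=\sum_{i=0}^{d-2}\binom{d-2}i\ell^i\binom M{k-i}$. Each index
$v=s-1-i$ lies in $[1,M-1]$. Thus $v(M-v)\ge M-1$, and
\[
 \frac{\binom M{v+1}\binom M{v-1}}{\binom Mv^2}
 =\frac{v(M-v)}{v(M-v)+M+1}\ge\frac{1-z}2.
\]
Cauchy--Schwarz gives $\es_s\es_{s-2}\ge\frac{1-z}2\es_{s-1}^2$. With
$t=Q_{10}$ and $c=(1+z)/2$, this says $\pi^2\eta_H\le ct^2$. Since
$t=\pi(1-\pi)+\pi^2\eta_H$, we get $t(1-ct)\le\pi(1-\pi)$. Using
$\rho\le\pi\le1-t$, we conclude that
\[
 (1+\rho)\eta_H\le\frac{c(2-t)}{(1-ct)^2}(1-\rho)^2.
\]
The fraction increases in $t$, because $1/2\le c<1$. For $d\ge3$,
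\[
 t=\frac{\E[B(d-B)]}{d(d-1)}\le\frac{\lfloor d^2/4\rfloor}{d(d-1)}\le\frac13.
\]
At $t=1/3$ the fraction is $30(1+z)/(5-z)^2$. This is at most $4/[3(1-z)]$
exactly when $47z^2-20z+5\ge0$. That quadratic has negative discriminant,
which proves \eqref{eq:square-goal}.

\par\medskip\noindent\textbf{The budget $s=d=2$.}
The count pair $(1,1)$ has weight $n^2(r+1)^2$. Each of $(2,0)$ and $(0,2)$
has weight $\binom n2r(r+2)$. If $Z$ is the total weight, then
\[
 Zn\alpha=\frac{2n\{(n-1)r+n\}}{r+2},\qquad Zb\beta=\frac{2n(n-1)r}{r+2}.
\]
Jensen's inequality gives $1-\rho=\E[r/(r+K)]\ge r/(r+1)$. Therefore
\[
 \frac\alpha\beta=(1-\rho)\frac{(n-1)r+n}{(n-1)r}>1.\qedhere
\]
\end{proof}

\subsection{Why neither threshold can be lowered}
If $\beta>\alpha$, the contrast classification fails for
$W=\mathbf 1\mathbf 1^\top$. Indeed, pure means with $q\perp\mathbf 1$ then
have risk $\beta$.

\begin{proposition}[Sharpness]\label{prop:sharp}
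\leavevmode
\begin{enumerate}
\item[(i)] Fix $n\ge2$, $s\ge1$ and $0<\delta<s$. Take
$\lambda=n(d-\delta)/\delta$ and let $d\to\infty$. Then
\[
 d^2(\alpha-\beta)\longrightarrow\frac{\delta^3(s-\delta-2)}{ns(s+\delta)}.
\]
\item[(ii)] Fix $n\ge2$ and $1\le s<d$. If $\lambda$ varies so that
$\delta\uparrow s$, then $\beta/\alpha\to d/(d-1)$.
\end{enumerate}
\end{proposition}
\begin{proof}
In both parts,
$\PP(N=k)\propto\binom dk\binom{m-k}{s-k}(n/r)^k$, and $\PP_1$ size-biases
this law.

For (i), $a=s/\delta$ is fixed and $p_0,p_1\le s/m$. So $r\to a-1$, and $N$
converges in law to a binomial variable with parameters $(s,1/a)$. Hence
\[
\begin{gathered}
 mp\to s-\delta,\qquad mp_1\to\frac{(s-1)(s-\delta)}s,\\
 \eta_H=1-\frac d{d-1}\,\frac{\E[N(N-1)]}{\delta^2}\to\frac1s.
\end{gathered}
\]
Under $\PP_1$ we have $1\le K\le s$, and $K\ge3$ has probability
$O(d^{-2})$. Therefore $\xi-1/a=(n-1)p_1/[a^2(a+1)]+O(d^{-2})$. The exact
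identities \eqref{eq:one-group} and \eqref{eq:gap-identity} now give
\[
 \frac{db(\alpha-\beta)}\rho\to
 \frac{s-\delta}{sa}+\frac{(s-1)(s-\delta)}{sa(a+1)}-\frac\delta s
 =\frac{\delta^2(s-\delta-2)}{s(s+\delta)}.
\]
Since $b\to n$ and $\rho=\delta/d$, part (i) follows.

For (ii), $a\downarrow1$. So $r\to0$, $\xi\to1$, and $N\to s$ in
probability. In particular $\rho'\to(s-1)/(d-1)$. By \eqref{eq:tilted},
$n\alpha\to s/d$. Also $b\beta=\rho(1-\rho')-\rho r\xi$, which gives
$n\beta\to s/(d-1)$.
\end{proof}

By (i), every pair $(s,\delta)$ with $\delta<s<\delta+2$ has a reversal in
large dimension, for each $n$. The same limit shows that \eqref{eq:margin} is
asymptotically exact. By (ii), every budget below $d$ has a reversal for some
target, and the factor $d/(d-1)$ is optimal.

\section{Unequal groups and arbitrary queries}\label{sec:unequal}
\subsection{A square-root surplus suffices}
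Without balance, $\Gamma$ is no longer determined by two numbers. We bound it
by a diagonal matrix. The Jensen defect of each group then pays for the error.

\begin{theorem}[All queries on unequal groups]\label{thm:unequal}
Consider a replica design with $d<s<m$, and put $u=s-d$. Suppose that
\begin{equation}\label{eq:unequal-condition}
 \kappa_ju^2\ge8\Bigl(u+\frac M{n_j+\lambda_j}\Bigr)\qquad\text{for every }j.
\end{equation}
Then $\Delta\succ0$, and the contrast classification holds for every query.
If all $n_j\le1+M/2$, then \eqref{eq:unequal-condition} holds as soon as
\[
 s\ge d+16+4\sqrt{\frac M{\min_j(n_j+\lambda_j)}}.
\]
In that case $s\ge d+16+\sqrt{8m}$ suffices for every diagonal target.
\end{theorem}

\begin{lemma}[Diagonal bound for the marks]\label{lem:bochner}
If $d<s<m$, then
\[
 \Cov(\mathbf 1_{\cJ})\preceq
 \diag\Bigl(\rho_j\,\E\Bigl[\frac{r_j}{r_j+n_jP_N}\Bigm|j\in\cJ\Bigr]\Bigr).
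\]
\end{lemma}
\begin{proof}
Let $\nu$ be the law \eqref{eq:mark-law}. It is positive on all subsets of
groups. For $j\notin J$, put $\gamma_j(J)=n_jP_{|J|}/r_j$ and
$\nabla_j\phi(J)=\phi(J+j)-\phi(J)$. Set both to zero for $j\in J$. For
$j\notin J$ we have $\nu(J+j)=\gamma_j(J)\nu(J)$, and we define
\[
 \mathcal L_j\phi(J)=\gamma_j(J)\nabla_j\phi(J),\qquad
 \mathcal L_j\phi(J+j)=-\nabla_j\phi(J).
\]
The generator $\mathcal L=\sum_j\mathcal L_j$ is irreducible and reversible
for $\nu$. Summing over the pairs $\{J,J+j\}$ gives
\[
 -\E[\psi\mathcal L_j\phi]=\E[\gamma_j\nabla_j\psi\nabla_j\phi],\qquad
 \E(\mathcal L_j\phi)^2=\E[\gamma_j(1+\gamma_j)(\nabla_j\phi)^2].
\]
Next take distinct $j,k\notin J$. Put $t=P_{|J|+1}/P_{|J|}\le1$,
$x_j=\nabla_j\phi(J)$ and $\omega=\nabla_j\phi(J+k)-x_j$. The four sets
$J,J+j,J+k,J+j+k$ contribute to $\E[\mathcal L_j\phi\,\mathcal L_k\phi]$ the
factor $\nu(J)\gamma_j\gamma_k$ times
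\[
 x_jx_k-tx_j(x_k+\omega)-t(x_j+\omega)x_k+t(x_j+\omega)(x_k+\omega).
\]
This equals $(1-t)x_jx_k+t\omega^2$. Adding the diagonal terms, we obtain
\[
 \E(\mathcal L\phi)^2\ge
 \E\Bigl[\sum_j\gamma_j(1+t\gamma_j)x_j^2
 +(1-t)\Bigl(\sum_j\gamma_jx_j\Bigr)^2\Bigr].
\]
For $v\in\mathbb R^d$ put $\psi=v^\top\mathbf 1_{\cJ}$, and solve
$-\mathcal L\phi=\psi-\E\psi$. Dropping the last square above gives
\begin{align*}
 \Var\psi&=-2\E[\psi\mathcal L\phi]-\E(\mathcal L\phi)^2\\
 &\le\E\sum_j\gamma_j\{2v_jx_j-(1+t\gamma_j)x_j^2\}
 \le\sum_jv_j^2\,\E\frac{\gamma_j}{1+t\gamma_j}.
\end{align*}
Reindex the last expectation by $J+j$ to finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unequal}]
Fix a group and drop its index. The hypothesis implies $u>8$. For
$1\le k\le d+1$, define the positive numbers
\[
 a_k=r+1+(n-1)P_k,\qquad D_k=r+nP_k,\qquad
 g_k=\frac{\kappa(n-1)P_k}{a_k(a_k+1)}.
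\]
Note that $a_k-D_k=1-P_k$ and $D_kg_k<1$.

\par\medskip\noindent\textbf{Conditioning on the marks.}
Condition on a marked set of size $k$ that contains the fixed group. By
\eqref{eq:reciprocal} and \eqref{eq:variance}, the conditional mean $\xi_k$
of $1/(r+K)$ is at least $\{1+(1-P_k)g_k\}/a_k$. Therefore
\begin{align*}
 \frac r{D_k}-r\xi_k&\le H_k:=\frac{r(1-P_k)}{D_ka_k}(1-D_kg_k),\\
 \frac{(n+r)\xi_k-1}{n-1}&\ge
 L_k:=\frac{1-P_k}{a_k}\Bigl(1+\frac{n+r}{n-1}g_k\Bigr).
\end{align*}
Combine \eqref{eq:gamma-marks}, \eqref{eq:tilted} and
Lemma~\ref{lem:bochner}. They show that $\Delta$ dominates the diagonal
matrix whose entry for this group is $\rho\{(1-\rho)\E_1L_N-\E_1H_N\}$.
By \eqref{eq:shift}, this entry is positive if
\begin{equation}\label{eq:unequal-goal}
 \frac{\E_1H_N}{1-\rho}=\E_1H_N+\frac nr\,\E_0[P_NH_{N+1}]<\E_1L_N.
\end{equation}

\par\medskip\noindent\textbf{The cost of one more mark.}
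For $0\le k\le d$,
\begin{equation}\label{eq:odds}
 \frac{P_k}{P_{k+1}}\le\frac{P_k(1-P_{k+1})}{P_{k+1}(1-P_k)}
 =\frac{s-k}{s-k-1}\le\frac u{u-1}.
\end{equation}
Write
\[
 H_k=\frac{r(1-P_k)\{a_k(a_k+1)-\kappa(n-1)P_kD_k\}}{D_ka_k^2(a_k+1)}.
\]
The expression in braces increases with $P_k$, because its derivative is at
least $(n-1)(r+3-2P_k)>0$. When $k$ increases by one, each of the four
denominator factors shrinks by a factor of at most $P_k/P_{k+1}$. Hence
\[
 \frac{H_{k+1}}{H_k}\le\Bigl(\frac u{u-1}\Bigr)^4\le1+\epsilon,
 \qquad \epsilon=\frac4{u-4}.
\]
By \eqref{eq:odds}, also $P_{k-1}\le(1+\epsilon)P_k$. Under the coupling of
Lemma~\ref{lem:mark}, it follows that
$P_{N_0}H_{N_0+1}\le(1+\epsilon)P_{N_1}H_{N_1}$. So the left side of
\eqref{eq:unequal-goal} is at most
\[
 \E_1\Bigl[\frac{1-P_N}{a_N}(1-D_Ng_N)
 \Bigl(1+\frac{\epsilon nP_N}{D_N}\Bigr)\Bigr].
\]

\par\medskip\noindent\textbf{Pointwise comparison.}
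The product of the last two factors is strictly less than
$1-D_Ng_N+\epsilon nP_N/D_N$. Thus it suffices to show, for $1\le k\le d$,
\[
 \frac{\epsilon nP_k}{D_k}\le\Bigl(D_k+\frac{n+r}{n-1}\Bigr)g_k
 =\frac{na_k}{n-1}\,g_k=\frac{\kappa nP_k}{a_k+1}.
\]
We have $a_k+1\le D_k+2$. Since $p_0,P_k\ge u/M$ and $r=\lambda p_0$, also
$D_k\ge(n+\lambda)u/M$. It is therefore enough that
\[
 \frac4{u-4}\Bigl(1+\frac{2M}{(n+\lambda)u}\Bigr)\le\kappa.
\]
This follows from \eqref{eq:unequal-condition}, because $\kappa\le1$. Hence
$\Delta\succ0$. Finally, $n_j\le1+M/2$ gives $\kappa_j\ge1/2$. Then
$u(u-16)\ge16M/(n_j+\lambda_j)$ suffices, which proves the stated budgets.
\end{proof}

\subsection{Why the square root is needed}
Unlike the balanced case, no fixed surplus over $d$ is enough.

\begin{proposition}[Two small groups]\label{prop:unequal-sharp}
Take $d=4$, $A_0=2I$ and group sizes $(2,2,n,n)$. If $4\le s\le\sqrt m/5$,
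then $h_s(X,W)>h_*$ for $W=(e_1+e_2)(e_1+e_2)^\top$. If $20+2\sqrt m\le s<m$,
the contrast classification holds for every query.
\end{proposition}
\begin{proof}
The second claim is a case of Theorem~\ref{thm:unequal}. For the first,
groups one and two have $\rho=1/2$, $b=1$ and $r=2p_0\le2s/m$. Since
$\xi\le1/(r+1)$, equation \eqref{eq:tilted} gives $\alpha\le1/4$ and
$\Gamma_{11}\ge1/4-r/2$. Hence $\Delta_{11}=\Delta_{22}\le s/m\le1/(25s)$.

Now let $Q_{00},Q_{10},Q_{11}$ be the joint probabilities of the two marks.
Then $\Delta_{12}=Q_{10}^2-Q_{00}Q_{11}$ and $Q_{10}=1/4+\Delta_{12}$.
Given that neither group is marked, the chosen slots form a weighted
$s$-subset in which $m-2$ slots have weight one. Let $U$ count the chosen
slots among these. Marking a chosen heavy slot of a small group multiplies
the weight by $2/r$. By exchangeability,
\[
 \frac{Q_{00}Q_{11}}{Q_{10}^2}
 =\frac{m-2}{m-3}\cdot\frac{\E[U(U-1)]}{(\E U)^2}
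 \le\frac{m-2}{m-3}\Bigl(1-\frac1s\Bigr)\le1-\frac4{5s}.
\]
The first inequality holds because $U$ is a sum of $s$ independent Bernoulli
variables. The second uses $m-3\ge5s$. Thus $\Delta_{12}>0$, so $Q_{10}>1/4$
and $\Delta_{12}\ge1/(20s)$. For the pure mean response $q=e_1-e_2$, the
deficit \eqref{eq:deficit} is $2(\Delta_{11}-\Delta_{12})<0$.
\end{proof}

\section{Frame geometry across feasible budgets}\label{sec:frames}
The sign in Theorem~\ref{thm:diagonal} does not need the count $K$ to be an
integer. We can replace it by a random eigenvalue of $G_S$.

Let $X$ have unit rows and $G=gI$, where $g=m/d>1$. Take $A_0=\lambda I$ and
$W=I$. Then $R=rI$. Put $\rho=g/(g+\lambda)=\delta/d$, $T=XX^\top$ and
$\Pi=T/g$. Define the symmetric matrix $C$ by $y^\top Cy=\tr\Sigma(y)$.
The loss is
\[
 J_0(y)=\|(I-\Pi)y\|^2+(1-\rho)\|\Pi y\|^2.
\]
The average residual and fitted coefficients are
\[
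 c_R=\frac{\tr\{(I-\Pi)C\}}{m-d},\qquad c_F=\frac{\tr(\Pi C)}d.
\]
The frame is an ETF if all off-diagonal entries of $T$ have the same modulus
$\mu$. It is \emph{doubly transitive} if the signed permutation matrices
commuting with $T$ act transitively on ordered pairs of distinct rows.
Regular simplices and the real Paley frames are examples
\citep[see][]{iverson2019}.

\begin{theorem}[Isotropic frame geometry]\label{thm:frames}
Every unit-norm tight frame with $m>d$ satisfies $(1-\rho)c_R>c_F$ at every
feasible budget. Suppose also that the frame is an ETF, and either it is
doubly transitive or $\min\{s,m-s\}\le4$. Then $h_s(X,I)=c_R$, and the
maximizers are exactly the nonzero elements of $\ker X^\top$.
\end{theorem}
\begin{proof}
\par\medskip\noindent\textbf{Reduction to one eigenvalue.}
Let $K$ be a uniformly chosen eigenvalue of $G_S$, and put $f(K)=K/(r+K)$.
Unit rows give $\E K=s/d$. Write $w_S=F_Sy$. Calibration gives
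$\E F_SX=\rho I$, so $\E f(K)=\rho$ and
$C=\E F_S^\top F_S-(\rho^2/g)\Pi$. Moreover
\[
 \E\tr(F_S^\top F_S)=d\,\E\frac K{(r+K)^2},\qquad
 \E\tr(\Pi F_S^\top F_S)=\frac dg\,\E f(K)^2.
\]
It follows that
\[
 c_R=\E\frac{K(g-K)}{g(g-1)(r+K)^2},\qquad c_F=\frac{\Var f(K)}g.
\]
Tilt the law by $f(K)/\rho$, and let $\xi$ be the tilted mean of $1/(r+K)$.
The tilted mean of $r+K$ is $s/\delta$, so $\xi\ge\delta/s$ by Jensen's
inequality. As in \eqref{eq:tilted},
$gc_R=\rho\{(g+r)\xi-1\}/(g-1)$ and $gc_F=\rho(1-\rho)-\rho r\xi$. Using
$\lambda\rho=g(1-\rho)$, we obtain
\[
 (1-\rho)c_R-c_F=\frac{\rho(1-\rho)}{g-1}
 \Bigl\{\xi\Bigl(1+\frac r\lambda\cdot\frac{m-\delta}\delta\Bigr)-1\Bigr\}.
\]
This is positive provided that
\begin{equation}\label{eq:penalty}
 \frac r\lambda>\frac{s-\delta}{m-\delta}.
\end{equation}

\par\medskip\noindent\textbf{The penalty bound.}
Cauchy--Binet gives
\[
 Z(r)=\sum_{|S|=s}\det(G_S+rI)=\sum_k\binom dk\binom{m-k}{s-k}g^kr^{d-k}.
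\]
Let $N$ take the value $k$ with probability proportional to the $k$th term.
Then $\E N=d-rZ'(r)/Z(r)=d\,\E f(K)=\delta$. Consecutive masses satisfy
\[
 r(k+1)\PP(N=k+1)=g(d-k)P_k\,\PP(N=k).
\]
Sum over $k$ and use $\lambda\delta=g(d-\delta)$ to get
$r/\lambda=\E[(d-N)P_N]/\E(d-N)$. Both $P_k$ and $(d-k)/(m-k)$ strictly
decrease in $k$, and $N$ is not constant. Their covariance under the law
tilted by $m-N$ is therefore positive. That is,
\[
 \E[(d-N)P_N]\,\E(m-N)>\E(d-N)\,\E(s-N).
\]
This proves \eqref{eq:penalty} and the first claim.

\par\medskip\noindent\textbf{Two sectors.}
It remains to show that $C\in\operatorname{span}\{I,T\}$ in the stated
cases. Then $C=c_R(I-\Pi)+c_F\Pi$, and the conclusion follows from
\[
 c_RJ_0(y)-y^\top Cy=\{(1-\rho)c_R-c_F\}\|\Pi y\|^2.
\]
For a set $D$ of rows, let $I_D$ select its coordinates, and put
$T_D=I_DTI_D^\top$. The sampling law is proportional to $\det(T_S+rI)$, and
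\begin{equation}\label{eq:kept}
 F_S^\top F_S=I_S^\top T_S(T_S+rI)^{-2}I_S.
\end{equation}
So every signed permutation commuting with $T$ commutes with $C$. Since
$m>d$, we have $\mu>0$. Subtract from $C$ the combination of $I$ and $T$ that
matches its $(1,1)$ and $(1,2)$ entries. Double transitivity forces the
remainder to vanish.

For the other case, let $D$ be the deleted set. Put $z=g+r$ and $L=I-T/z$.
The law of $D$ is proportional to $\det(zI-T_D)$. The Woodbury identity gives
$F_S=z^{-1}X^\top-X_D^\top(zI-T_D)^{-1}I_DL$, and hence
\begin{equation}\label{eq:deleted}
 C=L\,\E[I_D^\top T_D(zI-T_D)^{-2}I_D]\,L-(z^{-1}-\rho/g)^2T.
\end{equation}
Let $k\le4$, and let $\Phi$ be a matrix function that is equivariant under
conjugation by signed permutations. By \eqref{eq:kept} and
\eqref{eq:deleted}, it is enough to prove
\begin{equation}\label{eq:local-sum}
 \sum_{|D|=k}I_D^\top\Phi(T_D)I_D\in\operatorname{span}\{I,T\}.
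\end{equation}
Write $T_{ij}=\mu\epsilon_{ij}$ for $i\ne j$. From $T^2=gT$,
\[
 \sum_{l\ne i,j}\epsilon_{il}\epsilon_{lj}=\chi\epsilon_{ij},\qquad
 \chi=(g-2)/\mu.
\]
Order $D$ as $(i_1,\dots,i_k)$. The quantities $\Phi(T_D)_{11}$ and
$\epsilon_{i_1i_2}\Phi(T_D)_{12}$ are functions of the edge signs. Extend
them by zero to the switching classes that do not occur. They are unchanged
by flipping all signs at one vertex. Their multilinear expansions therefore
use only edge sets with even degrees. On at most four vertices, these are
the empty set, triangles and four-cycles.

Put $\zeta=\epsilon_{i_1i_2}\epsilon_{i_2i_3}\epsilon_{i_3i_1}$. Sum a
monomial over $i_4\notin\{i_1,i_2,i_3\}$, if $k=4$. A triangle through $i_4$
gives $\chi-\zeta$, and a four-cycle gives $\chi\zeta-1$. The other monomials
give multiples of $1$ or $\zeta$. Summing $\zeta$ over $i_3$ gives $\chi$.
So for $2\le k\le4$ the sums do not depend on $(i_1,i_2)$. The matrix in
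\eqref{eq:local-sum} thus has constant diagonal, and its off-diagonal entries
are a fixed multiple of $\epsilon_{ij}$. The case $k=1$ is immediate.
\end{proof}

\section{Scope and open questions}
For balanced replicas, the effective dimension governs the worst responses
as well as calibration. Contrasts are worst for every query once the budget
is two rows above $\delta$. At the remaining feasible budgets, they give the
sharp risk within a factor $d/(d-1)$.

The extensions have limits. Theorem~\ref{thm:unequal} assumes $s>d$, and its
condition becomes restrictive when one group holds nearly all rows. Its
order in $m$ is optimal, but we have not optimized its constants. For unequal
groups, the set of groups maximizing $\alpha_jW_{jj}$ may depend on the
budget. For a general tight frame, Theorem~\ref{thm:frames} compares sector
averages and does not identify the maximizers.

Three questions remain. For fixed balanced $(n,d,s)$ with $s<d$, does
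$\alpha-\beta$ change sign at most once as the target penalty grows? Can $d$
be replaced by $\delta$ in Theorem~\ref{thm:unequal}? Does the frame
classification extend to flat nonisotropic queries beyond two deletions?

\end{document}
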